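\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title[Tractable polytopes without compact formulations of bounded rank]{Tractable $0/1$-Polytopes without Compact Formulations of Bounded Chv\'atal-Gomory Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The matching polytope has no extended formulation of polynomial size, but one round of Chv\'atal-Gomory (CG) cuts produces it from a small integer program. We show that not every tractable problem can be explained in this way. We give an explicit family of sets $S \subseteq \{0,1\}^n$ over which linear functions can be optimized in polynomial time, and for which every polynomial-size mixed-integer linear formulation of $\conv(S)$ has CG-rank and split rank $(\log n)^{\Omega(1)}$. The formulation may use arbitrary auxiliary variables and real coefficients. Moreover, $\conv(S)$ is not a projection of a face of any $0/1$-polytope with polynomial dimension and polynomial \emph{gap}, in the sense of Benchetrit, Fiorini, Huynh, and Weltge.

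For CG cuts and general integer points the separation is exponential. A quadratic polynomial can be optimized over the $2^n \times 2^n$ grid in polynomial time, but every mixed-integer linear formulation of bounded CG-rank for the associated five-dimensional polytope has size $2^{\Omega(n)}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $Q \subseteq \R^N$ be a polyhedron and let $I \subseteq [N]$. A point $y \in Q$ is \emph{feasible} if $y_i \in \Z$ for all $i \in I$. A linear form is \emph{integral} if it has integer coefficients and only involves variables in $I$. A \emph{Chv\'atal-Gomory cut} (\emph{CG cut}) for a closed convex set $C \subseteq \R^N$ is an inequality $F(y) \ge \beta$, where $F$ is an integral form, $\beta \in \Z$, and $F > \beta - 1$ on $C$. The points of $C$ that satisfy all these cuts form its \emph{CG-closure}.

We call $(Q,I,\pi)$ a \emph{formulation} of a polytope $P$ if $\pi$ is an affine map and $P$ is the convex hull of the images of the feasible points. Its \emph{CG-rank} is the smallest $k$ such that $\pi$ maps the $k$-th CG-closure of $Q$ onto $P$. When $I = [N]$ and $\pi$ is the identity, this is the rank introduced by Chv\'atal~\cite{Chv}.

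A pure integer formulation of bounded CG-rank that can be written down in polynomial time gives short certificates of optimality~\cite{BP,CCH}. The model case is the matching polytope. It has a compact formulation of CG-rank $1$ by Edmonds' theorem~\cite{Edm}, and none of rank $0$ by a theorem of Rothvo{\ss}~\cite{Rot}. Thus extended formulations alone do not account for all polynomial-time solvable problems, and the best known exception disappears after one round of cuts. This raises the following question.

\begin{quote}
\emph{If linear functions can be optimized over $S \subseteq \{0,1\}^n$ in polynomial time, does $\conv(S)$ have a formulation of polynomial size and bounded CG-rank?}
\end{quote}

We show that the answer is no, even for much stronger cuts. Evidence against the opposite implication was recently given by Del Pia~\cite{DP2}, who reduced lattice problems to $0/1$-programming over polytopes of CG-rank $1$.

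Our starting point is the work of Benchetrit, Fiorini, Huynh, and Weltge~\cite{BFHW}. They bound the CG-rank of all relaxations of $S$ in $[0,1]^n$ in terms of two parameters. The \emph{notch} controls the time needed to optimize over $S$, and the \emph{gap} measures the coefficients needed to describe $\conv(S)$. They also construct tractable sets whose gap is exponential, and deduce that some relaxation has CG-rank $\Omega(n/\log n)$. However, these sets are unions of polynomially many faces of the cube, so they have compact formulations of rank $0$~\cite{Bal}. We construct tractable sets whose large gap cannot be removed by auxiliary variables.

Classical rank lower bounds, such as those in~\cite{CCH,RS}, also concern specific relaxations, and auxiliary variables are known to make cuts more powerful~\cite{BDG}. On the other hand, there are lower bounds for all formulations of rank $0$~\cite{FMPTW,Rot} and for all formulations with few integer variables~\cite{CWZ,HWZ}. Both kinds hold for the matching polytope, so neither excludes rank $1$.

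In order to state our main result, we need two definitions. First, we measure formulations generously. An inequality defining $Q$ is \emph{$m$-tame} if it can be scaled so that its slack at every feasible point lies in $\{0\} \cup [1,m]$. The \emph{size} of a formulation is the smallest integer $m > N$ such that all but at most $m$ of its inequalities are $m$-tame. Thus a formulation of polynomial size may have polynomially many inequalities with arbitrary real coefficients, together with any number of inequalities with small integer coefficients in $0/1$-variables.

Second, following Dash, G\"unl\"uk, and Mor\'an~\cite{DGM}, a \emph{$t$-dimensional lattice cut} for $C$ is a linear inequality that is valid for
\[
  \{ y \in C \mid F_1(y), \dotsc, F_t(y) \in \Z \}
\]
for some integral forms $F_1,\dotsc,F_t$. Different cuts may use different forms. Replacing CG cuts by these cuts defines the \emph{$t$-rank} of a formulation. The case $t=1$ includes all split cuts, and hence CG cuts, Gomory mixed-integer cuts and lift-and-project cuts. General $t$ includes $t$-branch split cuts. In particular, the $1$-rank is at most the split rank, which is at most the CG-rank.

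Our example is a network design problem. Take $v$ vertices and join every pair by $2q$ parallel edges, so that there are $n = qv(v-1)$ edges. Let $S(v,q) \subseteq \{0,1\}^n$ consist of the incidence vectors of the spanning subgraphs that retain at least half of the \emph{algebraic connectivity}~\cite{Fie}, which is the second smallest eigenvalue of the Laplacian. All logarithms are binary.

\begin{thm} \label{thmMain}
There are constants $\eta, \delta > 0$ such that, for all sufficiently large $q$, the set $S = S(\lfloor (\log q)^\eta \rfloor, q) \subseteq \{0,1\}^n$ has the following properties.
\begin{enumerate}[(i)]
\item Rational linear functions can be minimized over $S$ in polynomial time.
\item Let $b, t \ge 1$. If $\conv(S)$ has a formulation of size at most $n^b$ and $t$-rank $k$, then
\[
  b \, t \, (k+1) \ge (\log n)^\delta .
\]
\end{enumerate}
In particular, every polynomial-size formulation of $\conv(S)$ has CG-rank and split rank $(\log n)^{\Omega(1)}$.
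\end{thm}

Polynomial-size formulations of $\conv(S)$ do exist, since a Boolean circuit for membership in $S$ can be encoded with auxiliary $0/1$-variables. These have polynomial CG-rank~\cite{DP1,ES}.

Because tame inequalities are free, the case $k=0$ already separates $\conv(S)$ from the classical well-described polytopes.

\begin{cor} \label{corGap}
Let $S$ be as in Theorem~\ref{thmMain}, and suppose that $\conv(S)$ is an affine image of a face of $\conv(S')$, where $S' \subseteq \{0,1\}^N$ has gap $\Delta$. Then $N + \Delta$ is superpolynomial in $n$. In particular, $\conv(S)$ is not an affine image of a face of a matching polytope or matroid intersection polytope on a ground set of polynomial size.
\end{cor}

If we allow general integer points and consider only CG cuts, we obtain an exponential separation in dimension five. Let
\[
  P_n := \conv \{ (z_1, z_2, z_1^2, z_1 z_2, z_2^2) \mid z_1, z_2 \in \{0,\dotsc,2^n-1\} \}.
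\]
Del Pia \& Weismantel~\cite{DW} showed that a quadratic polynomial can be minimized over the integer points of a rational polygon in polynomial time. So linear functions can be optimized over $P_n$ in time polynomial in $n$ and their encoding length.

\begin{thm} \label{thmPlane}
For all sufficiently large $n$, every formulation of $P_n$ with size $m$ and CG-rank $k$ satisfies $(3m)^{k+3} \ge 2^{2n/5}$. Hence bounded CG-rank requires size $2^{\Omega(n)}$, and polynomial size requires CG-rank $\Omega(n/\log n)$.
\end{thm}

The proofs use valid inequalities whose slack is the square of an affine function of a grid point. Such a slack is tiny on a thin slab and large elsewhere. Consider a cut used in deriving the inequality. Either the cut is shallow, and undoing it costs a tiny additive error, or it involves an integral form that takes few values on the slab. We then show that, for most slabs, the functions provided by a small formulation cannot distinguish the slab from its surroundings.

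Several ingredients have precedents. Squares of affine functions are the slacks used in~\cite{BFPS,FMPTW}. Slicing recursively along flat directions is the method of Cevallos, Weltge, and Zenklusen~\cite{CWZ}. Our estimate for slabs is a form of the classical Fourier argument for random projections (see~\cite{Mat}), and is related to the small discrepancy of halfspace matrices~\cite{BVW,HHL,She}.

\subsubsection*{Paper structure}

In Section~\ref{secExamples} we isolate the property shared by our two examples, state two general lower bounds, and deduce the results above from them. Section~\ref{secTools} contains two tools. The lower bound for lattice cuts is proved in Section~\ref{secProof}, and the sharper bound for CG cuts in Section~\ref{secCG}.

\section{Discussion of the examples}
\label{secExamples}

\subsection{Quadratic polytopes}

For integers $d, K \ge 2$ let $Z(d,K) := \{0,\dotsc,K-1\}^d$. We call a polytope $P$ \emph{$(d,K)$-quadratic} if it has vertices $x(z)$, indexed by $z \in Z(d,K)$, with the following property. For every affine function $u \colon \R^d \to \R$, there is an affine function that is nonnegative on $P$ and takes the value $u(z)^2$ at $x(z)$, for all $z$. We will prove the following two bounds.

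\begin{thm} \label{thmLattice}
There is a constant $\gamma$ such that the following holds. Let $P$ be $(d,K)$-quadratic with $K \ge 2^{d^3}$, and let $b,k,t \ge 1$. If $P$ has a formulation of size at most $K^b$ and $t$-rank at most $k$, then $d \le \gamma\, b^2 k^6 t^8$.
\end{thm}

\begin{thm} \label{thmCG}
There is a constant $K^*$ such that, for $K \ge K^*$, every formulation of a $(d,K)$-quadratic polytope with size $m$ and CG-rank $k$ satisfies $(3m)^{k+3} \ge K^{d/5}$.
\end{thm}

Every point in the definition of $P_n$ is a vertex, because each grid point is the unique minimizer of a quadratic polynomial. So $P_n$ is $(2,2^n)$-quadratic, and Theorem~\ref{thmPlane} is a special case of Theorem~\ref{thmCG}.

\subsection{Well-connected subgraphs give quadratic polytopes}

For an edge set with incidence vector $x$, let $\Lambda(x)$ be its Laplacian, and let
\[
  Y(x) := \Lambda(x) - q \, (v \, \mathbb{I} - \one\one^\intercal).
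\]
The whole multigraph has Laplacian $2q(v\,\mathbb{I} - \one\one^\intercal)$ and algebraic connectivity $2qv$. Therefore $x \in S(v,q)$ if and only if $Y(x)$ is positive semidefinite.

\begin{prop} \label{propQuadratic}
If $d,K \ge 2$ and $dK^2 \le q$, then $\conv(S(d+2,q))$ is $(d,K)$-quadratic.
\end{prop}

\begin{proof}
For $z \in Z(d,K)$ let $\hat z := (z, 1, -1 - \sum_i z_i) \in \Z^{d+2}$. For $i \ne j$ we have $|\hat z_i \hat z_j| \le dK^2 \le q$, so we can select $q - \hat z_i \hat z_j$ of the edges between $i$ and $j$. Let $x(z)$ be the resulting incidence vector. The matrices $Y(x(z))$ and $\hat z \hat z^\intercal$ agree off the diagonal and have zero row sums, so they are equal. Hence $x(z)$ belongs to $S(d+2,q)$, and it is a vertex of the convex hull since it is a $0/1$-point.

Given $u(z) = c^\intercal z - \tau$, let $a := (c,-\tau,0)$. The affine function $x \mapsto a^\intercal Y(x) a$ is nonnegative on $S(d+2,q)$ and equals $u(z)^2$ at $x(z)$.
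\end{proof}

\subsection{Optimization algorithm for few vertices}

We use Lenstra's algorithm~\cite{Len} in its version for convex sets (see~\cite[Sec.~6.7]{GLS}, and~\cite{Dad} for the dependence on the dimension). Given a separation oracle for a compact convex subset of $[0,2q]^D$, it finds an integer point in the set, or decides that there is none, in oracle time $2^{D^{O(1)}} (\log 2q)^{O(1)}$.

\begin{prop} \label{propAlgorithm}
A rational linear function can be minimized over $S(v,q)$ in time $2^{v^{O(1)}}$ times a polynomial in $n$ and the encoding length of the function.
\end{prop}

\begin{proof}
We may assume that the costs are integers. The matrix $Y(x)$ depends only on the numbers $n_{ij} \in \{0,\dotsc,2q\}$ of selected edges between $i$ and $j$, and it is affine in them. Let $f_{ij}(n_{ij})$ be the total cost of the $n_{ij}$ cheapest such edges. The piecewise linear extension of $f_{ij}$ is convex.

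For every integer $\beta$, the conditions $Y \succeq 0$ and $\sum f_{ij}(n_{ij}) \le \beta$ therefore define a compact convex subset of $[0,2q]^D$, where $D = \binom{v}{2}$. It can be separated in polynomial time, using Gaussian elimination for the first condition and a subgradient for the second. Now apply Lenstra's algorithm and binary search on $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain} from Theorem~\ref{thmLattice}]
Let $v := \lfloor (\log q)^\eta \rfloor$, where $\eta \le 1/4$ is small enough that the factor $2^{v^{O(1)}}$ in Proposition~\ref{propAlgorithm} is at most $q$ for large $q$. This gives~(i).

Let $d := v-2$ and $K := \lfloor \sqrt{q/d} \rfloor$. For large $q$ we have $K \ge 2^{d^3}$, $K^3 \ge n$ and $d \ge \frac12 (\log n)^\eta$. Proposition~\ref{propQuadratic} and Theorem~\ref{thmLattice} give
\[
  d \le \gamma (3b)^2 (k+1)^6 t^8 \le 9\gamma \, \bigl(b\,t\,(k+1)\bigr)^8 .
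\]
So (ii) holds with $\delta := \eta/9$.
\end{proof}

\subsection{Small gap implies small size}

If $S' \subseteq \{0,1\}^N$ has gap $\Delta$, then by the definition in~\cite{BFHW} its convex hull is described by inequalities $\sum_i c_i \ell_i \ge c_0$, where each $\ell_i$ is $y_i$ or $1-y_i$, all $c_i$ are nonnegative integers, and $c_0 \le \Delta$.

\begin{proof}[Proof of Corollary~\ref{corGap}]
Add the bounds $0 \le y_i \le 1$ and replace every $c_i$ by $\min\{c_i,c_0\}$. The new inequalities are valid for $S'$ and imply the old ones on the cube. Their slacks on $S'$ are integers between $0$ and $N\Delta$. Passing to a face adds an equation, which has slack $0$ at all feasible points. We obtain a formulation of $\conv(S)$ of rank $0$ and size at most $N(\Delta+1)+1$. By Theorem~\ref{thmMain}, this size is at least $n^{(\log n)^\delta}$.

Matching polytopes and matroid intersection polytopes are described by inequalities with coefficients in $\{-1,0,1\}$. Their faces thus have formulations of rank $0$ and size $N+1$, and the same argument applies.
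\end{proof}

\section{Two tools}
\label{secTools}

\subsection{Decomposing valid inequalities}

\begin{lem} \label{lemCara}
Let $\cD$ be a family of affine functions on $\R^N$ containing the constant $1$, such that $C := \{y \mid f(y) \ge 0 \ \forall f \in \cD\}$ is nonempty and compact. Then every affine function $g$ that is positive on $C$ is a nonnegative combination of at most $N+1$ members of $\cD$.
\end{lem}

\begin{proof}
By Farkas' lemma for infinite systems, the closure of the cone generated by $\cD$ consists of all affine functions that are nonnegative on $C$. As $C$ is compact, $g$ lies in the interior of this closure, and hence in the cone itself. Now apply Carath\'eodory's theorem.
\end{proof}

The following notation is used in Sections~\ref{secProof} and~\ref{secCG}. Fix one of the two kinds of cuts, and a formulation $(Q,I,\pi)$ of a $(d,K)$-quadratic polytope with size $m$ and rank at most $k$. Since $x(z)$ is a vertex, there is a feasible point $y(z)$ with $\pi(y(z)) = x(z)$. We regard every function $g$ on $\R^N$ as a function on the grid, writing $g(z)$ for $g(y(z))$.

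Let $C_0$ be the intersection of $Q$ with a box that contains all points $y(z)$, and let $C_i$ be obtained from $C_{i-1}$ by one round of cuts. Each $C_i$ is compact and convex, contains all $y(z)$, and is contained in the $i$-th closure of $Q$. Let $\cW$ consist of the constant $1$, the slack functions of the box, and the slack functions of the inequalities that are not $m$-tame. Then $|\cW| \le 3m$. The definition of a quadratic polytope and Lemma~\ref{lemCara} give three facts.

\begin{enumerate}[(F1)]
\item For every affine $u \colon \R^d \to \R$ and $\eps > 0$, there is an affine function that is positive on $C_k$ and equals $u^2 + \eps^2$ on the grid.
\item An affine function $g$ that is positive on $C_i$, where $i \ge 1$, is a sum of at most $m$ affine functions. Each of them is nonnegative on $C_{i-1}$ or is a nonnegative multiple of the slack of a cut for $C_{i-1}$.
\item An affine function $g$ that is positive on $C_0$ is a sum of at most $m$ functions $\lambda w$ with $\lambda \ge 0$. Here $w \in \cW$, or $w$ is an affine function whose values on the grid lie in $\{0\} \cup [1,m]$.
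\end{enumerate}
In (F2) and (F3), every summand lies between $0$ and $g$ on the grid.

\subsection{Sums over parallel slabs}

Let $B$ be a translate of $Z(d,K)$ and let $0 < h \le 1$. For $\Phi \colon B \to \R$, $c \in \R^d$ and $\tau \in \R$, define
\[
  \Phi_c(\tau) := \sum_{z \in B \,:\, 0 \le c^\intercal z - \tau < h} \Phi(z),
  \qquad
  \nabla \Phi_c(\tau) := \Phi_c(\tau+h) - \Phi_c(\tau).
\]
The iterated difference of order $J$ is denoted by $\nabla^J$. Below, $\E$ is the expectation over a standard Gaussian vector $c \in \R^d$.

\begin{lem} \label{lemSlabs}
Let $1 \le J \le d$. Let $V$ be a vector space of functions on $B$, and $\cW$ a nonempty set of functions on $B$, with $\dim V \le r$ and $|\cW| \le r$. Let $\cF$ be the convex hull of all functions $p \cdot \one[w \in \Sigma]$, where $p \in V$ satisfies $|p| \le 1$, $w \in \cW$, and $\Sigma \subseteq \R$ is an interval. Then there is a measurable function $\rho$ such that $|\nabla^J \Phi_c(\tau)| \le \rho(c,\tau)$ for all $\Phi \in \cF$, $c$ and $\tau$, and
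\[
  \E \int_\R \rho(c,\tau) \, d\tau \le 4 r d \, (\log K) \, \bigl(d \, K^{d+1} h \, \Gamma\bigr)^{1/2},
\]
where
\[
  \Gamma := 4^J + d \, 3^d (2J)^J h^{2J+1} \sum_{i=1}^{K} i^{\,d-2J-2}.
\]
\end{lem}

\begin{proof}
First consider a single function $f \colon B \to \R$. Plancherel's theorem and the identity $\E\, e^{\mathrm{i} \xi c^\intercal \zeta} = e^{-\xi^2 \|\zeta\|_2^2/2}$ give
\[
  \E \int (\nabla^J f_c(\tau))^2 \, d\tau = \sum_{z,z' \in B} f(z) f(z') \, \kappa(z-z'),
\]
where
\[
  \kappa(\zeta) := \frac{1}{2\pi} \int_\R \frac{(2\sin(h\xi/2))^{2J+2}}{\xi^2} \, e^{-\xi^2 \|\zeta\|_2^2/2} \, d\xi \ge 0 .
\]
We have $\kappa(0) \le 4^J h$. For $\zeta \ne 0$, the bound $|2 \sin(h\xi/2)| \le h|\xi|$ and the formula for Gaussian moments give $\kappa(\zeta) \le h \, (2J)^J (h/\|\zeta\|_2)^{2J+1}$. At most $d\,3^d\, i^{d-1}$ integer vectors have $\|\zeta\|_\infty = i$. Using $2|f(z)f(z')| \le f(z)^2 + f(z')^2$, we conclude that
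\begin{equation} \label{eqSingle}
  \E \int (\nabla^J f_c(\tau))^2 \, d\tau \le h \, \Gamma \, \|f\|_2^2 .
\end{equation}

To treat all of $\cF$ at once, we use the dyadic decomposition of Rademacher and Menshov. Let $\ell := \lceil \log |B| \rceil + 1 \le 2d \log K$. For each $w \in \cW$, sort $B$ by the value of $w$. For each $0 \le i < \ell$, cut this list into consecutive \emph{blocks} of length $2^i$, the last of which may be shorter. Every set $\{w \in \Sigma\}$ is a disjoint union of at most $2\ell$ blocks.

Choose an orthogonal basis of $V$ whose members have squared norm $|B|$. Let $\cE$ be the family of all products of a basis function with the indicator of a block. Then $\sum_{f \in \cE} \|f\|_2^2 \le r^2 \ell |B|$. If $|p| \le 1$, the squares of the coordinates of $p$ in this basis sum to at most $1$. So $p \cdot \one[w \in \Sigma]$ is a linear combination of $\cE$ whose squared coefficients sum to at most $2\ell$. By the Cauchy-Schwarz inequality and convexity, we may take
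\[
  \rho(c,\tau) := \Bigl( 2\ell \sum_{f \in \cE} (\nabla^J f_c(\tau))^2 \Bigr)^{1/2}.
\]
By~\eqref{eqSingle}, $\E \int \rho^2 \le 2 \ell^2 r^2 K^d h \Gamma$. The function $\rho(c,\cdot)$ is supported on an interval of length at most $K\|c\|_1 + J + 1$, and this length has expectation at most $2dK$. Another application of Cauchy-Schwarz finishes the proof.
\end{proof}

\section{Proof of Main Theorem}
\label{secProof}

It remains to prove Theorem~\ref{thmLattice}. The key step is a continuation property: for a suitable thin slab, a function from a given small space that has moderate values and vanishes on the slab also vanishes at points far outside it. Each use of this property requires passing to a smaller part of the grid.

\begin{lem} \label{lemContinuation}
Let $s \ge 1$, $A \ge s+1$, $d \ge 100A^2$ and $L \ge 2^{d^2}$ be integers, and let $\eps \ge L^{-A}$. Let $Z := Z(d,L^{s+1})$. Let $V$ be a vector space of functions on $Z$, and $\cW$ a nonempty set of functions on $Z$, with $\dim V \le L^A$ and $|\cW| \le L^A$. Call $p \in V$ \emph{regular} on a subset of $Z$ if $|p|$ takes values in $\{0\} \cup [1,L^A]$ there.

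Then there are sets $Z = Z_0 \supseteq Z_1 \supseteq \dots \supseteq Z_s$, a point $z^* \in Z_s$, and an affine function $u$ with $u(z^*) \ge 1$ and $|u| \le L^{s+2}$ on $Z$, such that the following hold for $T := \{z \in Z \mid |u(z)| \le \eps\}$.
\begin{enumerate}[(i)]
\item If $j < s$, and $p$ is regular on $Z_j$ and vanishes on $Z_j \cap T$, then $p$ vanishes on $Z_{j+1}$.
\item If $p$ is regular on $Z_s$, $p(z^*) \ne 0$ and $w \in \cW$, then some $z \in Z_s \cap T$ satisfies $p(z) \ne 0$ and $w(z) \ge w(z^*)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose independently a uniform point $z^* \in Z$, a standard Gaussian vector $c \in \R^d$, and a uniform number $\sigma \in [1,2]$. Let $\tau := c^\intercal z^* - \sigma$ and $u(z) := c^\intercal z - \tau$, so that $u(z^*) = \sigma$.

For $0 \le j \le s+1$, partition $Z$ into boxes with side $K_j := L^{s+1-j}$, and let $B_j$ be the box that contains $z^*$. Thus $B_0 = Z$ and $B_{s+1} = \{z^*\}$. Let $\mathcal{G}$ be the event that $\|c\|_1 \le 4d$, which has probability at least $3/4$. If $\mathcal{G}$ holds, then $|u| \le 6dK_j$ on $B_j$ for every $j$. In particular, $|u| \le L^{s+2}$ on $Z$.

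\smallskip
\emph{The sets $Z_j$.} Every set $X \subseteq Z$ has a \emph{spanning subset} of size at most $\dim V$, meaning that every $p \in V$ that vanishes on the subset vanishes on $X$. Fix one for each $X$. For $j<s$, we obtain $Z_{j+1}$ from $Z_j \cap B_{j+1}$ by repeatedly deleting the spanning subset of the remaining points, $\lfloor L^{-A-1}|B_{j+1}| \rfloor + 1$ times in all. This has the following consequence.
\begin{equation} \label{eqSparse}
\parbox{0.82\textwidth}{If $p \in V$ is nonzero on at most $L^{-A-1}|B_{j+1}|$ points of $Z_j \cap B_{j+1}$, then $p$ vanishes on $Z_{j+1}$.}
\end{equation}
Indeed, such a $p$ vanishes on one of the deleted subsets.

The set $Z_j$ is determined by $B_j$. Since $|B_{j+1}| \ge L^d$ for $j<s$, we delete at most a fraction $2/L$ of $B_{j+1}$. Given $B_{j+1}$, the point $z^*$ is uniform in it. Hence $\Pr[z^* \notin Z_s] \le 2s/L$.

\smallskip
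\emph{Exceptional points.} For $0 \le j \le s$, let $U_j$ be the set of all $z \in Z_j$ for which there are $w \in \cW$ and a function $p$, regular on $Z_j$, such that $p(z) \ne 0$ and $p \cdot \one[w \ge w(z)]$ vanishes on $Z_j \cap T$. This set depends only on $B_j$ and $T$. We claim that
\begin{equation} \label{eqFew}
  \Pr\bigl[\, \mathcal{G} \text{ and } |U_j \cap B_{j+1}| > L^{-A-1} |B_{j+1}| \,\bigr] \le 1/L .
\end{equation}
This implies the lemma. Since $1/4 + (3s+1)/L < 1$, there is an outcome in which $\mathcal{G}$ holds, $z^* \in Z_s$, and $|U_j \cap B_{j+1}| \le L^{-A-1}|B_{j+1}|$ for all $j$. A function as in (i) vanishes on $Z_j \setminus U_j$, so (i) follows from~\eqref{eqSparse}. For $j = s$ we get $z^* \notin U_s$, which is~(ii).

\smallskip
\emph{Proof of~\eqref{eqFew}.} Condition on $B_j$, and let $W := 6dK_j/L$. Let $z$ be a uniform point of $B_{j+1}$. Then $z$ is uniform in $B_j$ and independent of $c$. Given $z$, $z^*$ and $c$, the number $\tau$ has density at most $1$. Therefore
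\begin{equation} \label{eqDensity}
  \Pr[\,\mathcal{G} \text{ and } z \in U_j\,] \le K_j^{-d} \; \E \int \bigl| \{ z' \in U_j(c,\tau) \mid |c^\intercal z' - \tau| \le W \} \bigr| \, d\tau .
\end{equation}

For fixed $c$ and $\tau$, we cover $U_j$ by the supports of at most $L^{2A}$ functions on $B_j$ of the form
\[
  \Phi = p^2 \cdot \one_{Z_j} \cdot \one[w \ge a],
\]
where $p$ is regular on $Z_j$ and $\Phi$ vanishes on $T$. For each $w \in \cW$, scan the points $z'$ that belong to $U_j$ on account of $w$, in nondecreasing order of $w(z')$. Keep $z'$ if its function $p$ is not in the span of the functions kept so far, and in this case take the above $\Phi$ with $a = w(z')$. At most $\dim V$ points are kept. If $z'$ is not kept, then some function kept earlier is nonzero at $z'$, so $z'$ is covered as well.

Apply Lemma~\ref{lemSlabs} to the box $B_j$ with $J := 11A$, $h := L^{-A-1}$ and $r := L^{2A}$, using the set $\cW$ and the space spanned by all $p p' \one_{Z_j}$ with $p,p' \in V$. Each of our functions $\Phi$ lies in $L^{2A} \cF$. Since $Jh \le \eps$, the sequence $\phi(i) := \Phi_c(\tau + ih)$ vanishes for $0 \le i < J$. So $\phi$ and its differences of order less than $J$ vanish at $0$.

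Let $\nu := \lceil W/h \rceil$. Every sequence $\psi$ with $\psi(0) = 0$ satisfies
\[
  \sum_{|i| \le \nu} |\psi(i)| \le (2\nu+1) \sum_{|i| \le \nu} |\psi(i+1) - \psi(i)| .
\]
We apply this $J$ times. As $\Phi \ge 1$ on its support, the number of points $z'$ of the support with $|c^\intercal z' - \tau| \le W$ is at most
\[
  \sum_{|i| \le \nu} \phi(i) \le (2\nu+1)^J L^{2A} \sum_{|i| \le \nu} \rho(c, \tau + ih).
\]
Since $2\nu + 1 \le 5W/h$, the right-hand side of~\eqref{eqDensity} is at most
\begin{equation} \label{eqAlmost}
  K_j^{-d} \, L^{4A} \Bigl( \frac{30 d K_j}{L h} \Bigr)^{J+1} \, \E \int \rho(c,\tau) \, d\tau .
\end{equation}

We have $(A+2)(2J+1) \le 69A^2 \le d$ and $K_j \ge L$, and so $h^{2J+1} K_j^{d-2J-1} \ge 1$. It follows that $\Gamma \le 2d\,3^d (2J)^J h^{2J+1} K_j^{d-2J-1}$. By Lemma~\ref{lemSlabs}, the quantity~\eqref{eqAlmost} is at most
\[
  \Bigl[ 4d^2 (30d)^{J+1} \bigl( 2 \cdot 3^d (2J)^J \bigr)^{1/2} \Bigr] \cdot K_j \log K_j \cdot L^{6A-J-1}.
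\]
As $d \ge 100$ and $J \le 1.1\sqrt{d}$, the bracket is at most $2^{d^2} \le L$. Moreover, $K_j \log K_j \le L^{2A}$. Hence
\[
  \Pr[\,\mathcal{G} \text{ and } z \in U_j\,] \le L^{8A-J} = L^{-3A} \le L^{-A-2},
\]
and~\eqref{eqFew} follows from Markov's inequality.
\end{proof}

We also need the flatness theorem of Kannan \& Lov\'asz~\cite{KL}. There is a positive integer $\omega = O(t^2)$ such that, for $1 \le t' \le t$, every nonempty compact convex subset of $\R^{t'}$ without integer points has width at most $\omega$ with respect to some primitive integer vector. Sets that are not full-dimensional are covered by applying the theorem to a small neighborhood.

\begin{proof}[Proof of Theorem~\ref{thmLattice}]
Let the formulation have size $m \le K^b$, and suppose that $d > \gamma b^2 k^6 t^8$ for a large constant $\gamma$. Define
\begin{gather*}
  s := kt, \qquad L := \lfloor K^{1/(s+1)} \rfloor, \qquad e := 3\omega s + 1, \\
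  \eps := (3m)^{-k-2}, \qquad M := L^{2s+4}/\eps^2, \qquad R := 4\omega M .
\end{gather*}
Let $A$ be the smallest integer with $A \ge s+1$ and $L^A \ge (mR)^e$. Since $s + 1 \le d$, we have $L \ge 2^{d^2}$. Since $m \le L^{2b(s+1)}$, we have $A = O(e \cdot bks) = O(bk^3t^4)$. So $d \ge 100A^2$ if $\gamma$ is large enough.

Let $V$ be the space of polynomials of degree at most $e$ on $\R^N$, regarded as functions on $Z = Z(d,L^{s+1}) \subseteq Z(d,K)$. Then $\dim V \le m^e$. Apply Lemma~\ref{lemContinuation} to $V$ and the set $\cW$ of Section~\ref{secTools}, and let $Z_0,\dotsc,Z_s$, $z^*$, $u$ and $T$ be the result.

We undo the rounds of cuts one at a time. Throughout, we maintain an index $j$, a polynomial $p$, and the set $X := \{z \in Z_j \mid p(z) \ne 0\}$, which only shrinks. They satisfy the following condition.
\begin{enumerate}[(a)]
\item We have $z^* \in X$, and $p$ is a product of at most $3\omega j$ factors $G - \beta$, where $G$ is an integral form, $\beta \in \Z$, and $|G - \beta| \le R$ on $X$.
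\end{enumerate}
For $i = k, k-1, \dotsc, 0$, with $\theta := 2 \cdot 3^{k-i} \eps^2$, we also find an affine function $g$ such that the following holds.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item We have $j \le (k-i)t$. The function $g$ is positive on $C_i$ and satisfies
\[
  g(z^*) \ge m^{i-k}, \qquad g \le \theta \text{ on } X \cap T, \qquad g \le M\theta \text{ on } X .
\]
\end{enumerate}
For $i = k$, take $j = 0$, $p = 1$ and the function $g$ given by (F1).

\smallskip
\emph{Undoing one round.} Assume that (a) and (b) hold for some $i \ge 1$. By (F2), there is a $t$-dimensional lattice cut $f \ge 0$ for $C_{i-1}$ with $f \le g$ on $Z$ and $f(z^*) \ge g(z^*)/m$. Start with $C := C_{i-1}$ and $t' := t$. We shrink $C$ until $f \ge -\theta$ on it, while preserving two properties:
\begin{itemize}
\item $y(z) \in C$ for all $z \in X$;
\item there are integral forms $F = (F_1,\dotsc,F_{t'})$ such that $f \ge 0$ on $C \cap F^{-1}(\Z^{t'})$.
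\end{itemize}

Suppose that $f(y_0) < -\theta$ for some $y_0 \in C$. Then $t' \ge 1$. Let $C_\theta := \{y \in C \mid f(y) \le \theta\}$. The function $f$ is negative on $\frac12(y_0 + C_\theta) \subseteq C$, so the image of this set under $F$ contains no integer point. By the flatness theorem, some primitive integer combination $G$ of $F_1,\dotsc,F_{t'}$ has width at most $2\omega$ on $C_\theta$. After a unimodular change of the forms, we may assume that $G = F_{t'}$.

Let $H := G(C_\theta) \cap \Z$, so that $|H| \le 3\omega$, and let $\beta^* := G(z^*)$. For $z \in X$, the point $y_0 + (y(z) - y_0)/M$ lies in $C_\theta$, and so $|G(z) - G(y_0)| \le 2\omega M$. Therefore $|G - \beta| \le R$ on $X$ for all $\beta \in H \cup \{\beta^*\}$. Let
\[
  p' := p \prod_{\beta \in H \setminus \{\beta^*\}} (G - \beta).
\]
We have $j < s$, because $j$ has increased by $t - t' < t$ during this round. So the polynomial $p' \cdot (G - \beta^*)$ has degree at most $e$. On $Z_j$ it takes integer values of absolute value at most $R^e$, and hence it is regular there. It vanishes on $Z_j \cap T$, since every $z \in X \cap T$ satisfies $y(z) \in C_\theta$ and thus $G(z) \in H$. By Lemma~\ref{lemContinuation}(i), it vanishes on $Z_{j+1}$.

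Consequently, $G = \beta^*$ at every point of $Z_{j+1}$ where $p' \ne 0$. Also $p'(z^*) \ne 0$. Replace $j$ by $j+1$, $p$ by $p'$, $C$ by $C \cap \{G = \beta^*\}$, and $t'$ by $t'-1$. Condition (a) and the two properties of $C$ are preserved.

After at most $t$ such steps, $f \ge -\theta$ on $C$. The set $C$ is the intersection of $C_{i-1}$ with some hyperplanes. By Lemma~\ref{lemCara}, $f + \frac32\theta$ is the sum of an affine function that is nonnegative on $C_{i-1}$ and one that vanishes on $C$. Adding $\theta/2$ to the former, we get an affine function that is positive on $C_{i-1}$ and equals $f + 2\theta$ on $X$. It satisfies (b) for $i-1$.

\smallskip
\emph{The initial inequalities.} Now let $i = 0$. By (F3), there is a summand $\lambda w$ of $g$ with $\lambda w(z^*) \ge m^{-k-1}$.

If $w \in \cW$, then Lemma~\ref{lemContinuation}(ii), applied to $p$, gives a point $z \in X \cap T$ with $w(z) \ge w(z^*)$. Otherwise, $w$ takes values in $\{0\} \cup [1,m]$. Then $pw \in V$ is regular on $Z_s$ and nonzero at $z^*$, and Lemma~\ref{lemContinuation}(ii) gives a point $z \in X \cap T$ with $w(z) \ge 1 \ge w(z^*)/m$. In both cases,
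\[
  m^{-k-2} \le \lambda w(z) \le g(z) \le 2 \cdot 3^k \eps^2 = 2 \cdot 3^k (3m)^{-2k-4},
\]
which is a contradiction.
\end{proof}

\section{The case of CG cuts}
\label{secCG}

For CG cuts no continuation is needed, because a cut that is not shallow is tight on the whole slab and can be dropped. It then suffices to compare two adjacent slabs, which is possible even for $d=2$.

\begin{proof}[Proof of Theorem~\ref{thmCG}]
Let $Z := Z(d,K)$ and $h := K^{(2-d)/3} \le 1$. Apply Lemma~\ref{lemSlabs} with $J = 1$ and $r = 3m$ to the set $\cW$ of Section~\ref{secTools} and the space $V$ of affine functions on $\R^N$. Since $\sum_{i \le K} i^{d-4} \le 2K^{d-2}$, we have $\Gamma \le 5d\,3^d$. Hence
\begin{equation} \label{eqRho}
  \E \int \rho(c,\tau) \, d\tau \le 12\sqrt5 \; m \, d^2 \, 3^{d/2} (\log K) \, K^{(d+1)/2} h^{1/2}.
\end{equation}
Fix $c$ and $\tau$. Let $u(z) := c^\intercal z - \tau$ and $T := \{z \in Z \mid 0 \le u(z) < 2h\}$.

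Suppose that an affine function $g$ is positive on $C_i$, where $i \ge 1$, and is at most $\theta > 0$ on $T$. Decompose $g$ by (F2), and consider a summand $\mu(F - \beta)$ that comes from a CG cut. If $\mu > \theta$, then it vanishes on $T$, because $F - \beta$ is a nonnegative integer there. If $\mu \le \theta$, then it is at least $-\theta$ on $C_{i-1}$. Drop the summands of the first kind and add $2m\theta$. The result is positive on $C_{i-1}$, and on $T$ it equals $g + 2m\theta \le 3m\theta$.

Start from the function $u^2 + h^2$ given by (F1), with $\theta = 5h^2$, and repeat this step $k$ times, multiplying $\theta$ by $3m$ each time. We obtain an affine function $g$ that is positive on $C_0$ and satisfies
\[
  g = u^2 + \alpha \le \Theta := 5 (3m)^k h^2 \quad \text{on } T,
\]
where the constant $\alpha$ does not depend on $c$ or $\tau$.

Now decompose $g$ by (F3), and consider a summand $\lambda w$. If $w \in \cW$, then on $T$ it agrees with
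\[
  \int_0^\Theta \one[\sigma < \lambda w \le \Theta] \, d\sigma \in \Theta \cF .
\]
Otherwise, $w$ takes values in $\{0\} \cup [1,m]$. If $\lambda > \Theta$, then $\lambda w$ vanishes on $T$. If $\lambda \le \Theta$, then $\lambda w \in m\Theta\cF$. Altogether, $u^2 + \alpha$ agrees on $T$ with a function in $m^2 \Theta \cF$, and so
\[
  \sum_{z \,:\, h \le u(z) < 2h} (u(z)^2 + \alpha) \; - \sum_{z \,:\, 0 \le u(z) < h} (u(z)^2 + \alpha) \; \le \; m^2 \Theta \, \rho(c,\tau).
\]

Integrate this inequality over $\tau$. The constant $\alpha$ cancels, and every $z \in Z$ contributes $\int_h^{2h} \sigma^2 \, d\sigma - \int_0^h \sigma^2 \, d\sigma = 2h^3$ to the left-hand side. Taking expectations gives $2h^3 K^d \le m^2 \Theta \, \E \int \rho$. With~\eqref{eqRho}, this becomes
\[
  K^{(2d-1)/6} = h^{1/2} K^{(d-1)/2} \le 3 \, d^2 \, 3^{d/2} (\log K) \, (3m)^{k+3}.
\]
For $d \ge 2$ we have $(2d-1)/6 \ge d/4$. Moreover, $3 d^2 3^{d/2} \log K \le K^{d/20}$ for all $d \ge 2$ once $K$ exceeds an absolute constant. The theorem follows.
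\end{proof}

We close with three questions. First, the rank in Theorem~\ref{thmMain} is only a power of $\log n$, while the rank in Theorem~\ref{thmPlane} is nearly linear. Is there a tractable family of $0/1$-sets all of whose polynomial-size formulations have CG-rank $n^{\Omega(1)}$? Second, our bounds concern linear formulations, and the inequalities we use are implied by a single semidefinite constraint. Is there an analogous tractable example for semidefinite formulations? Third, our proofs rely on inequalities whose slacks range over many orders of magnitude. They leave open whether, for every tractable family, some formulation of polynomial size reaches the optimum of every objective with coefficients in $\{-1,0,1\}$ after boundedly many rounds.

\end{document}
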